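# Non-stationary Learning without Resets: Black-box, Near-optimal, and Parameter-free

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for non-stationary reinforcement learning on a single trajectory. It needs to know neither how much the environment changes nor how costly it is to recover from a mistake. For weakly communicating MDPs with $S$ states, $A$ actions, bias span at most $H$ and $L$ stationary pieces, its dynamic regret over $T$ rounds is $\widetilde O(\sqrt{HSALT}+H\sqrt{SAT})$ whenever $A\ge\sqrt H$. Both terms are necessary. For arbitrary $A$, a second tuning loses only a factor $\sqrt S$. The algorithm also adapts to gradual drift. The best previous guarantee without prior knowledge (Wei and Luo, 2021) contains a term of order $T^{3/4}$.

The result follows from a black-box reduction that allows the environment to have a state and adapts to non-stationarity and problem complexity together. For contextual bandits, it extends the oracle-efficient switching bound of Chen et al. (2019) to policy classes of unknown size.

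## 1 Introduction

*Dynamic regret* compares a learner with the best behavior for the environment of each round. It can be small only when the environment changes little, and an algorithm is most useful when it need not be told how little. Auer et al. (2019) obtained such a guarantee for multi-armed bandits, and Chen et al. (2019) obtained one for contextual bandits. Both algorithms look for changes by interrupting their play at random times and for random durations. Wei and Luo (2021) developed this idea into a reduction, MASTER, that also covers episodic reinforcement learning.

In these problems an interruption leaves no trace, because every round or episode starts afresh. Without resets, an interruption may move the system to a state from which recovery is expensive. It may also collect a temporary reward that looks like a change in the environment. For this reason, the $\sqrt T$-type bounds of Wei and Luo for infinite-horizon MDPs require prior knowledge of either the diameter or the amount of change. With neither, their regret has an extra term of order $T^{3/4}$. To our knowledge, it has remained open whether this term can be removed.

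We remove it, and identify what the missing knowledge costs.

**Main Result.** *In weakly communicating MDPs with $A\ge\sqrt H$, a polynomial-time algorithm achieves dynamic regret*
$$\widetilde O\Big(\min\big\{\sqrt{HSALT},\ (HSA\Delta)^{1/3}T^{2/3}\big\}+H\sqrt{SAT}\Big)$$
*without knowing the span $H$, the number of pieces $L$, or the variation $\Delta$.*

Corollary 7 gives the statement for all $A$. Its second tuning matches or improves, in every parameter, the bounds that Wei and Luo obtain *with* prior knowledge. Theorem 9 shows that the last term is unavoidable. This is the price of not knowing the span, and it does not grow with the number of changes.

Our starting point is the multi-scale replay of Chen et al. Three additional ideas are needed.

1. **Replays that are themselves non-stationary learners.** A short replay cannot tell a real improvement from an after-effect of earlier actions. We run a fast learner inside a long replay and judge only its total reward, in which after-effects are negligible.

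2. **A control experiment.** A reward increase during an audit may be caused by the audit or by a coincidental change. We count increases at the *start* of audits and compare them with increases in the *middle* of audits. Changes in the environment produce both at comparable rates, whereas a suboptimal learner produces an excess of the first kind.

3. **A base learner whose start-up cost is linear in $S$.** Replays restart the base learner many times, so its lower-order terms become leading terms. Our base learner only ever lowers its value function, and monotone sequences of value functions are few enough to avoid the usual $S^2$ term.

Section 2 discusses earlier work and Section 3 defines the setting. Section 4 describes the algorithm, and the remainder of the paper analyzes it.

## 2 Related Work

**Non-stationary MDPs without resets.** Jaksch et al. (2010) proved a bound of order $L^{1/3}T^{2/3}$ for known $L$. Cheung et al. (2020) obtained order $\Delta^{1/4}T^{3/4}$ without prior knowledge. Given a diameter bound $D\ge H$, Wei and Luo (2021) obtain the smaller of $\widetilde O(DS\sqrt{ALT})$ and $\widetilde O(D(S^2A\Delta')^{1/3}T^{2/3}+DS\sqrt{AT})$. Their variation measure $\Delta'$ satisfies $\Delta\le H\Delta'$. For stationary MDPs, Boone and Zhang (2024) attain the leading term $\sqrt{HSAT}$ without knowing $H$. Theorem 9 shows that this is impossible once two changes are allowed.

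**Adaptivity to non-stationarity.** MASTER requires optimistic base learners with known regret bounds. Wang (2022) showed how to supply the optimism from observed rewards. Recently, Zhang (2026) obtained optimal switching regret for oblivious adversarial bandits, by doubling a learning rate when local subroutines find enough improvement. Our outer doubling scheme is in the same spirit. Neither of the last two works treats an environment with state.

**Model selection.** Combining stationary learners typically squares the coefficient of $\sqrt T$ (Agarwal et al., 2017; Pacchiano et al., 2020), and this is unavoidable in general (Marinov and Zimmert, 2021). Applied to non-stationary learners, squaring would give $L\sqrt T$. In our bound the costs of model selection and non-stationarity add.

**Base learners.** We only ask a base learner to meet a given target, as in satisficing bandits (Michel et al., 2023). Our MDP learner limits the span of its value function, following Bartlett and Tewari (2009) and Fruit et al. (2018). Its analysis uses one union bound for the total error of all state-action pairs, an idea we take from Zhang et al. (2024).

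## 3 Preliminaries

In each round $t\in[T]$, the learner makes a decision and receives a reward $r_t\in[0,1]$, possibly with other observations. The environment may have a state, hidden or observed, and it is never reset. We write $\mathbb E_t$ for expectation given everything up to and including the decision of round $t$.

Fix a confidence level $\delta$. Let $\ell=\lceil\kappa\ln(2T/\delta)\rceil$, where $\kappa$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ do not depend on $\kappa$, and $\widetilde O(\cdot)$ hides powers of $\ell$.

A *level* is a power of two in $[1,T]$. For each level $h$ we are given a base learner $\mathcal A_h(v,\alpha)$ and a number $c_h$. The inputs are a target $v\in[0,1]$ and a slack $\alpha$, which is a power of two in $[1/T,1]$. We require that $c_1\ge1$ and that $c_h/h$ is nondecreasing. Set $C_h=\ell^4c_h$.

A set of rounds is *predictable* if the membership of each round is determined before that round's decision. A *pause* is a gap between consecutive members of the set. All our bounds for predictable sets hold simultaneously for all prefixes of the set.

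We assume that there are a level $H$, a number $\zeta\in[0,1]$, a partition of $[T]$ into $L$ intervals called *segments*, and values $g_t\in[0,1]$ constant on each segment, with the following two properties. All these objects are deterministic and unknown to the learner.

**Assumption 1 (the past is worth at most $H$).** For each segment there is a process $w_t\in[0,H]$, with $w_t$ determined before round $t$, such that every decision in the segment satisfies
$$\gamma_t:=g_t+\zeta-\mathbb E_t[r_t+w_{t+1}-w_t]\ge0 .$$

**Assumption 2 (one base learner meets feasible targets).** Suppose $\alpha\ge\zeta$, and a fresh copy of $\mathcal A_H(v,\alpha)$ plays a predictable subset of a segment on which $g_t\ge v+2\alpha$. Then, with conditional probability at least $1-e^{-\ell}$, its rounds satisfy at all times
$$\sum(v-r_t)\le c_H/\alpha+2Hk,$$
where $k$ is its number of pauses so far.

Thus $g_t$ is the optimal reward rate up to $O(\zeta)$, and $\zeta$ accounts for drift within a segment. Nothing is assumed about the base learners at other levels.

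For problems without state, take $w_t=0$. Any algorithm whose regret after $m$ rounds is at most $\sqrt{cm}+c+\zeta m$, for all $m$, then satisfies Assumption 2 with $c_H=2c$. It can ignore both inputs.

**More notation.** For a set of rounds $O$, let
$$\mathrm{Reg}(O)=\sum_{t\in O}(g_t-r_t),\qquad \mathrm{Gap}(O)=\sum_{t\in O}\gamma_t .$$
The dynamic regret is $\mathrm{Reg}([T])$. We write $m$ for the size of the set under discussion and $k$ for its number of pauses. Its number of *changes*, $\chi$, is the number of segments it meets minus one.

Let $b=\lceil\sqrt T\rceil$. When the level $h$ is clear, define for each length $n$
$$\epsilon_n=\sqrt{C_h/n},\qquad \beta_n=\sqrt{C_hn},\qquad B_n=\ell^5\beta_n .$$

## 4 Algorithm

The algorithm divides the rounds among *threads*. Each thread measures lengths and intervals on its own clock. We first describe three subroutines.

The first follows a changing reward rate, at an exploration cost of about $\epsilon$ per round.

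> **Track$(h,\epsilon)$.** Maintain a stack of jobs. The bottom job has target $0$, plays arbitrarily, and is never removed. In each round:
>
> 1. Let $v$ be the top target. For each power of two $\alpha\in[\epsilon,1]$, with probability $\epsilon\alpha/(\ell c_h)$, push a fresh job $\mathcal A_h(\min\{1,v+\alpha\},\alpha)$. These events are mutually exclusive.
> 2. Let the top job play. Suppose it has target $v'$, slack $\alpha$ and $k'$ pauses. Remove it if its rounds satisfy $\sum(v'-r_t)>c_h/\alpha+2hk'$.

The second plays until it has evidence that the optimal rate is above or below $v$.

> **Compare$(h,N,v)$.** Halve the next $N$ rounds recursively down to single rounds, and call the resulting intervals *nodes*.
>
> Independently mark each node of length $n\in[C_h,N)$ with probability $\sqrt{n/N}$, and label it with a uniformly random level at most $h$. Mark the root and label it $h$. A marked node with length $n$ and label $h'$ runs a fresh Track$(h',\epsilon_n)$, called a *replay*.
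>
> Each round is played by the shortest marked node containing it, or by the root if that node has been dismissed. After a replay of length $n$ plays, let $Z$ be the sum of $r_t-v$ over its rounds.
>
> - If $Z>30\beta_n$, return *High*.
> - If its label is $h$ and $Z<-30\beta_n$, return *Low*.
> - If $Z<-90\beta_n$, dismiss it.

The third is a binary search.

> **Locate$(h,N)$.** Start with the interval $[0,1]$. Repeatedly call Compare$(h,N,v)$ with $v$ the current midpoint. Keep the upper half after *High* and the lower half after *Low*. *Abort* at the $\ell$-th verdict. Otherwise stop after $N$ rounds in total.

The main algorithm tries pairs consisting of a regret rate $\eta$ and a level $\hat h$.

> **Algorithm 1.** Let $\eta_0=\sqrt{C_1/T}$. For $\eta=\eta_0,2\eta_0,\ldots$ up to $1/2$, and for each level $\hat h$ with $C_{\hat h}\le\eta^2T$ and $\hat h\le\eta b$, run the following *epoch* until an alarm. If the list is exhausted, play arbitrarily.
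>
> **Threads.** Create one thread for each level $h\ge\hat h$. Divide the remaining rounds into slots of length $b$, and the slots into consecutive groups with one slot per thread. Assign the slots of each group by an independent uniform permutation, drawn now.
>
> The *audit lengths* of thread $h$ are the powers of two $n\ge C_h$ satisfying
> $$\epsilon_n\ge\max\{\eta,\ h/b,\ C_h/(\eta T)\}.\tag{1}$$
> Let $N$ denote the largest one.
>
> **Thread $\hat h$.** Call Locate$(\hat h,N)$ repeatedly.
>
> **Thread $h>\hat h$.** Its *windows* are the intervals $[(i-1)n+1,in]$ for audit lengths $n$. When no audit is in progress, go through the windows that start in the current round, longest first. *Offer* each an audit, which is accepted with probability $p_n=\eta/\epsilon_n$, and stop at the first acceptance. An audit is a call to Locate$(h,n)$. A single copy of Track$(\hat h,\eta)$ plays all rounds outside audits.
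>
> For a window $P$ with first half $P^-$ and second half $P^+$, let $\mathrm{rise}(P)=\sum_{P^+}r_t-\sum_{P^-}r_t$. For each $n$, the thread keeps two counts:
>
> - $U_n$ counts audits of length $n$ that aborted, or finished with rise above $2B_n$.
> - $E_n$ counts finished windows of length $n$ that declined an offer, whose second half accepted one, and whose rise is above $6B_n$.
>
> **Alarms.** Raise an alarm in any of the following cases.
>
> 1. Thread $\hat h$ has aborted more than $\eta^2T/C_{\hat h}$ times.
> 2. Some thread $h>\hat h$ has $E_n>4U_n+\ell^2(1+\eta^2T/C_h)$ for some $n$.
> 3. At the end of a group, the total rewards of two threads differ by more than $\ell^6\eta T$.

Condition (1) implies $n\le T$, $\beta_n\le\eta T$ and $p_n\le1$. In thread $\hat h$ the maximum in (1) equals $\eta$, so $N$ exists. Any other thread that has no audit length runs only Track.

**Efficiency.** Each round executes one step of one base learner, and the bookkeeping is polynomial in $T$. The reduction therefore preserves polynomial running time and oracle-efficiency.

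## 5 Main Theorem and Proof Outline

**Theorem 1 (Main Theorem).** *Under Assumptions 1 and 2, Algorithm 1 guarantees with probability at least $1-\delta$*
$$\sum_{t=1}^T(g_t-r_t)=\widetilde O\Big(\sqrt{c_HLT}+c_H\sqrt{T/c_1}+\zeta T\Big).$$

**Proof roadmap.** Section 5.1 analyzes the subroutines. Section 5.2 bounds the regret of every epoch, whether or not its guesses are correct. Section 5.3 shows that an epoch with correct guesses never ends, and sums the bounds. Section 5.4 gives the applications.

We may assume $C_HL\le T$, since otherwise the theorem is trivial. We use the following counting bound from Appendix A. If $X$ is the number of successes in a sequence of trials and $p$ is the sum of their conditional probabilities, then at all times
$$X\le2p+\ell,\qquad p\le2X+4\ell .\tag{2}$$

The proof uses Assumption 2 and concentration inequalities at most $(2T)^{O(1)}$ times. Each use fails with conditional probability $O(e^{-\ell})$. All lemmas in this section are stated on the event that none fails, which has probability at least $1-\delta$.

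### 5.1 A main lemma for the subroutines

**Lemma 2.** *For a predictable set $O$ and a fixed $\epsilon\in(0,1]$,*
$$|\mathrm{Reg}(O)+\zeta m-\mathrm{Gap}(O)|\le\epsilon m+C_H(1+\chi)/\epsilon+2Hk .$$

The proof is in Appendix A. Since gaps are nonnegative, the lemma also limits how far any behavior can outperform $g_t$.

**Lemma 3.** *If Track$(H,\epsilon)$ plays a predictable set $O$, then*
$$\mathrm{Reg}(O)\le(16\epsilon+8\zeta)m+C_H(1+\chi)/\epsilon+2Hk .$$

*Proof.* Let $v_t$ be the top target before the push step of round $t$. The job that plays has target at least $v_t$.

By the removal rule, a job falls short of its target by at most $c_H/\alpha+2Hk'+1$ in total. Each pause of a job is caused by a pause of Track or by a push directly above that job. By (2), at most $2m\epsilon\alpha/(\ell c_H)+\ell$ jobs have slack $\alpha$. Hence
$$\sum_{t\in O}(v_t-r_t)\le2Hk+\sum_{\text{jobs}}\frac{4c_H}{\alpha}\le2Hk+8\epsilon m+\frac{8\ell c_H}{\epsilon}.$$

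It remains to bound the sum of $g_t-v_t$. Rounds with $g_t-v_t\le8\max\{\epsilon,\zeta\}$ contribute at most $8(\epsilon+\zeta)m$. Every other round has $g_t-v_t\in(4\alpha,8\alpha]$ for a power of two $\alpha\in[\max\{\epsilon,\zeta\},1]$. Call it an $\alpha$-round.

A job of slack $\alpha$ pushed in an $\alpha$-round meets the conditions of Assumption 2, so it stays on the stack for the rest of the segment. All later values of $g_t-v_t$ in that segment are therefore smaller by at least $\alpha$. This can happen at most four times per segment.

By (2), the number of $\alpha$-rounds is at most $\frac{\ell c_H}{\epsilon\alpha}\big(8(1+\chi)+4\ell\big)$. Multiplying by $8\alpha$ and summing over $\alpha$ gives at most $96\ell^3c_H(1+\chi)/\epsilon$. ∎

Now fix a thread $h\ge H$. Call an interval $J$ of $n$ of its rounds *regular* if
$$\zeta\le\epsilon_n\quad\text{and}\quad C_H(1+\chi(J))\le C_h .$$
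For $h=H$, a regular interval contains no change. For larger $h$ it may contain many.

Consider disjoint intervals of length $n$ within a set that has $m$ rounds and $\chi$ changes. If $\zeta\le\epsilon_n$, each irregular one contains at least $C_h/(2C_H)$ changes, so
$$\#\text{irregular}\le\min\{m/n,\ 2\chi C_H/C_h\}.\tag{3}$$
If $\zeta>\epsilon_n$, then $\beta_n\le\zeta n$. In both cases,
$$\beta_n\cdot\#\text{irregular}\le\zeta m+\sqrt{2C_H\chi m}.\tag{4}$$

The next lemma shows that overestimating the level increases the fixed cost of a call, but does not increase the cost of changes.

**Lemma 4 (Main Lemma).** *Let $h\ge H$ and let $N$ be an audit length.*

*(a) The regret of the first $m$ rounds played by Locate$(h,N)$ is*
$$O\big(\ell^4\beta_N+\ell\zeta m+\ell\sqrt{C_H\chi m}\big).$$
*In particular, it is at most $B_N$ if the call is made on a regular interval.*

*(b) If $h=H$ and $\zeta\le\epsilon_N$, the call cannot abort while the rounds it has played lie in one segment.*

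*Proof.* We first analyze one call of Compare.

*Accuracy of replays.* By (2), a node of length $n\ge C_h$ has at most $7\sqrt{n/C_h}+\ell$ marked descendants. Its replay pauses only at slot boundaries and at the start, end or dismissal of such a descendant. Since $h/b\le\epsilon_n$ and $h\le C_h/\ell^4$, this gives $2Hk\le3\beta_n$.

Let $F$ be the sum of $g_t-v$ over the rounds the replay has played. If the node is regular, Lemmas 2 and 3 give
$$Z\le F+6\beta_n\ \text{ for every label},\qquad Z\ge F-28\beta_n\ \text{ for label }H.\tag{5}$$

*Part (b).* Under the hypotheses of (b), inequality (5) applies to every replay. Thus *High* implies $g_t>v+1/T$, and *Low* implies $g_t<v-1/T$. The search interval always contains $g_t$, so there are at most $\log_2T<\ell$ verdicts.

*Heavy nodes.* For any node $J$, let $O(J)$ be $J$ with its marked proper descendants removed. Call a non-root node of length $n$ *heavy* if some prefix sum of $g_t-v$ over $O(J)$ leaves $[-60\beta_n,60\beta_n]$. Nodes shorter than $C_h$ are never heavy.

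Suppose $J$ is regular and heavy.

- If its first exit is upward and it is marked with label $H$, then (5) prevents dismissal and forces a verdict by the end of $J$.
- If its first exit is downward and it is marked with label $h$, then (5) again forces a verdict.

Which nodes of length $n$ are heavy, and which labels they need, depends only on the marks of shorter nodes. Each independently receives the needed mark with probability at least $\sqrt{n/N}/\ell$. By (2), only $O(\ell^2\sqrt{N/n})$ regular heavy nodes of length $n$ finish before a verdict. Together with (4), this gives
$$\sum_{\text{finished heavy }J}\beta_{|J|}=O\big(\ell^3\beta_N+\ell\zeta m+\ell\sqrt{C_H\chi m}\big).\tag{6}$$
By (2), we also have $\sum_{\text{marked }J}\beta_{|J|}=O(\ell\beta_N)$.

*Regret decomposition.* Write $g_t-r_t=(g_t-v)+(v-r_t)$. The stopping rules bound the sum of the second terms by $\sum_{\text{marked }J}(90\beta_{|J|}+1)$.

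For the first terms, cover the rounds before the verdict by disjoint non-root nodes, at most two of each length. Each such node $I$ is the disjoint union of $O(I)$ and the sets $O(J)$ of its marked descendants. Whenever a node $J$ in this decomposition is heavy, replace $O(J)$ by the sets $O(J')$ of its unmarked children, whose union it is. Repeat until no heavy node remains.

Each remaining set contributes at most $60\beta_{|J|}$. It belongs to a covering node, a marked node, or a child of a finished heavy node. The regret of Compare is therefore bounded by the right side of (6).

Summing over at most $\ell$ calls and applying Cauchy–Schwarz proves (a). ∎

### 5.2 Dynamic regret for an epoch

Define
$$R(\eta)=\eta T+\sqrt{C_HLT}+C_H/\eta_0+\zeta T .$$
Since $C_H\ge HC_1$, we have $HT/b\le C_H/\eta_0\le R(\eta)$.

**Lemma 5.** *Every epoch with rate $\eta$ has regret $O(\ell^9R(\eta))$.*

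If $H\le\hat h$, Lemma 4 and the first alarm control thread $\hat h$. If $H>\hat h$, the second alarm controls thread $H$. The third alarm transfers either bound to the other threads. Appendix B gives the proof.

### 5.3 Combining regret over epochs

**Lemma 6.** *An epoch with $\hat h=H$ and $\eta\ge\max\{\sqrt{C_HL/T},\,H/b,\,\zeta\}$ raises no alarm.*

The proof is in Appendix C.

*Proof of Theorem 1.* Let $\eta^*$ be the first number of the form $2^j\eta_0$ that satisfies the condition of Lemma 6. If $\eta^*>1/2$, the claimed bound is $\Omega(T)$ and there is nothing to prove.

Otherwise $(\eta^*,H)$ is on the algorithm's list, and the algorithm never goes past it. There are at most $\ell^2$ epochs, so Lemma 5 bounds the regret by
$$O(\ell^{11}R(\eta^*))=O\Big(\ell^{13}\big(\sqrt{c_HLT}+c_H\sqrt{T/c_1}+\zeta T\big)\Big).\qquad∎$$

### 5.4 Consequences and optimality

**MDPs.** Let round $t$ be governed by a weakly communicating MDP with mean rewards $\bar r_t$, transitions $P_t$ and optimal gain $g_t^*$. The sequence of MDPs is fixed in advance, and each has an optimal bias function of span at most $H$, where $H\ge1$. Let $L$ be the number of stationary pieces, and put
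$$\Delta=\sum_{t<T}\Big(\max_{s,a}|\bar r_{t+1}(s,a)-\bar r_t(s,a)|+H\max_{s,a}\|P_{t+1}(\cdot|s,a)-P_t(\cdot|s,a)\|_1\Big).$$

**Corollary 7.** *Let $\rho=1+\sqrt H/A$. Each of the following bounds on $\sum_t(g_t^*-r_t)$ is achieved with probability $1-\delta$ by a polynomial-time algorithm that knows only $S,A,T,\delta$:*
$$\text{(i)}\quad\widetilde O\Big(\min\big\{\sqrt{\rho HSALT},\ (\rho HSA\Delta)^{1/3}T^{2/3}\big\}+\rho H\sqrt{SAT}\Big),$$
$$\text{(ii)}\quad\widetilde O\Big(\min\big\{S\sqrt{HALT},\ (HS^2A\Delta)^{1/3}T^{2/3}\big\}+HS\sqrt{AT}\Big).$$

*Proof.* Round $H$ up to a power of two. The bounds are trivial if $H>T$ or $SA>T$.

Appendix D verifies both assumptions for any partition whose segments each have variation at most $\zeta/40$. It allows either $c_h=\widetilde O(hS(A+\sqrt h))$ or $c_h=\widetilde O(hS^2A)$, and it gives $g_t^*\le g_t+\zeta$.

Apply Theorem 1 to the better of two partitions. One consists of the stationary pieces and has $\zeta=0$. The other is the greedy partition into at most $1+40\Delta/\zeta$ segments, with $\zeta=(c_H\Delta/T)^{1/3}$. If this $\zeta$ exceeds $1$, the corresponding bound is trivial. ∎

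**Contextual bandits.** Consider the setting of Chen et al. (2019), with $K\ge2$ actions and $L$ stationary pieces. Let $\Pi_1\subseteq\dots\subseteq\Pi_M$ be policy classes, each with an ERM oracle, where $\Pi_1$ contains the constant policies. Suppose an unknown class $\Pi_*$ on this list contains, for every round, a best policy of $\Pi_M$.

**Corollary 8.** *An oracle-efficient algorithm that knows neither $L$ nor $\Pi_*$ has, with probability $1-\delta$, dynamic regret*
$$\widetilde O\Big(\sqrt{KLT\ln|\Pi_*|}+\ln|\Pi_*|\sqrt{KT/\ln|\Pi_1|}\Big).$$

*Proof.* A decision is a mixture of policies, chosen before the context is seen. Take $w_t=0$ and $\zeta=0$. Let $\mathcal A_h$ be the algorithm of Agarwal et al. (2014), run on the largest class with $\ln|\Pi|\le h\ln|\Pi_1|$.

On i.i.d. data, with probability $1-e^{-\ell}$, its regret after every number $m\le T$ of rounds is at most $\sqrt{cm}+c$, where $c=O(K(\ln|\Pi|+\ell))$. Theorem 1 therefore applies with $c_h=O(\ell Kh\ln|\Pi_1|)$ and $H\le2\ln|\Pi_*|/\ln|\Pi_1|$. ∎

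With a single class, this is the switching bound of Chen et al.

**Optimality.** Repeating the stationary lower bound of Jaksch et al. (2010) over $L$ pieces gives $\Omega(\sqrt{HSALT})$ in its usual parameter range, even when $H$ and $L$ are known. The corresponding lower bound for drifting transitions is due to Mao et al. (2021). The remaining term is necessary by the next theorem, proved in Appendix E.

**Theorem 9.** *Let $S\ge2$, $A\ge3$ and $H\ge8\log_2S$. There is a stationary MDP of span zero with the following property. Any algorithm with expected regret at most $B$ on it has expected regret at least*
$$\frac1{20}\min\Big\{T,\ \Big\lfloor\frac{H(S-1)(A-2)T}{64B}\Big\rfloor\Big\}$$
*on some instance with span at most $H$ and at most two changes.*

In particular, $B=\widetilde O(\sqrt{SAT})$ forces regret $\widetilde\Omega(\min\{T,H\sqrt{SAT}\})$.

Up to logarithms, bound (i) is therefore tight when $A\ge\sqrt H$, and bound (ii) is tight when $S$ is bounded. A gap remains when $S$ is large and $A\ll\sqrt H$. Theorem 9 concerns the span, and we do not claim its analogue for the diameter. The logarithmic factors are large and have not been optimized.

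## Appendix A. Concentration Results

We use the time-uniform form of Freedman's inequality. If $X_t-\mathbb E_tX_t\le1/\lambda$, then with probability at least $1-e^{-x}$, at all times,
$$\sum(X_t-\mathbb E_tX_t)\le\lambda\sum\mathrm{Var}_t(X_t)+x/\lambda .\tag{7}$$
It follows from Ville's inequality and the bound $e^y\le1+y+y^2$ for $y\le1$. Applying it to indicators with $\lambda=1$, and to their negatives with $\lambda=1/2$, gives (2).

*Proof of Lemma 2.* Put
$$d_t=w_{t+1}-w_t,\qquad \xi_t=r_t+d_t-\mathbb E_t[r_t+d_t],\qquad q_t=(H-w_{t+1})^2-(H-w_t)^2 .$$
Then $g_t+\zeta-r_t-\gamma_t=d_t-\xi_t$. The set $O$ consists of at most $j=k+\chi+1$ intervals that each lie in one segment. By telescoping, $|\sum_Od_t|\le Hj$ and $\sum_Oq_t\le H^2j$.

Assumption 1 gives $\mathbb E_td_t\le2$, and hence $\mathbb E_tq_t\ge\mathbb E_td_t^2-4H$.

Let $\lambda=\epsilon/(34H)$ and $X_t=\pm(r_t+d_t)-8\lambda q_t$. Then $|X_t|\le1+2|d_t|$, so $\mathrm{Var}_t(X_t)\le2+8\mathbb E_td_t^2$. When we apply (7), the terms $\mathbb E_td_t^2$ cancel, leaving
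$$\pm\sum_O\xi_t\le34H\lambda m+8\lambda H^2j+\ell/\lambda .$$
Thus $|\sum_O(d_t-\xi_t)|\le\epsilon m+34H\ell/\epsilon+2Hj$, which implies the lemma. ∎

## Appendix B. Omitted Details in Section 5.2

### B.1 Facts about threads $h\ge H$

The calls to Locate in such a thread satisfy
$$\sum_{\text{calls}}\beta_n=O(\ell\eta T).$$
For thread $\hat h$, this holds because there are at most $T/N+\eta^2T/C_{\hat h}+2$ calls and $\eta\le\epsilon_N\le\sqrt2\eta$. For another thread, (2) gives at most $4\eta T/\beta_n+\ell$ audits of length $n$, and $\sum_n\beta_n=O(\eta T)$.

By Lemma 4(a) and Cauchy–Schwarz, the total regret of these calls is at all times
$$O\big(\ell^5\eta T+\ell\zeta T+\ell\sqrt{C_HLT}\big).\tag{8}$$
Each call has $\beta_n\ge C_h\ge\ell^4H$. So the rounds outside audits have $k$ pauses, where
$$Hk=O(\eta T+HT/b).\tag{9}$$

If $P$ is a regular window of length $n$, Lemma 2 gives
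$$|\mathrm{Reg}(P^\pm)-\mathrm{Gap}(P^\pm)|\le6\beta_n .\tag{10}$$
Let $\mathrm{jump}(P)=\sum_{P^+}g_t-\sum_{P^-}g_t$, so that
$$\mathrm{rise}(P)=\mathrm{jump}(P)+\mathrm{Reg}(P^-)-\mathrm{Reg}(P^+).\tag{11}$$
If an audit of a regular window $P$ finishes without aborting, then Lemma 4(a) and (10) give
$$|\mathrm{rise}(P)-\mathrm{jump}(P)|\le2B_n .\tag{12}$$

### B.2 Proof of Lemma 5

Write $R=R(\eta)$. We first show that one thread has regret $O(\ell^8R)$ at every time before an alarm.

If $H\le\hat h$, this follows from (8) for thread $\hat h$. So suppose $H>\hat h$, and consider thread $H$. If it has no audit length, then (1) gives $R=\Omega(T)$ and we are done. Otherwise let $n_0<2C_H$ be its shortest audit length. Round the current thread time down to a multiple of $n_0$, at a cost of at most $n_0=O(R)$. Only windows finished by that time are considered below.

**Reduction to heavy windows.** Let $G(I)$ be the sum of $\gamma_t$ over the rounds of $I$ outside audits. In this proof, call a window $P$ of length $n\ge2n_0$ *heavy* if $G(P^-)>8B_n$. We claim that every window $I$ satisfies
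$$G(I)\le32B_{|I|}+32\sum_{\text{heavy }P\subseteq I}B_{|P|}+C_H\chi(I).\tag{13}$$

For $|I|=n_0$, Lemma 2 with $\epsilon=1$ gives the stronger bound $G(I)\le B_{n_0}+C_H\chi(I)$.

For a longer window, set $P_0=I$ and $P_{j+1}=P_j^+$, until length $n_0$ is reached. Then $I$ is the union of the first halves $P_j^-$ and this last window. If $P_j$ is not heavy, its first half contributes at most $8B_{|P_j|}$. If it is heavy, apply (13) inductively to $P_j^-$ and charge the leading term to $P_j$. Since $8\sum_{j\ge0}2^{-j/2}<32$, the claim follows.

Cover the elapsed rounds by windows of length $N$ and at most one window of each shorter length. The leading terms of (13) then sum to $O(\ell^5T\epsilon_N)=O(\ell^5R)$, by (1) and the maximality of $N$. The last terms sum to at most $C_HL\le R$.

**Counting heavy windows.** Fix a length $n$. There are three kinds of heavy windows.

*Irregular windows.* By (4), their values $B_n$ sum to $O(\ell^5R)$.

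*Windows that contain an abort.* By Lemma 4(b), an aborted audit either played across a change or had planned length above $C_H/\zeta^2$. The number of aborts is therefore at most $L+4\zeta^2T/C_H$. These windows contribute at most
$$B_n\min\{T/n,\ L+4\zeta^2T/C_H\}=O(\ell^5R).$$

*The remaining windows.* Let $Q$ be their number, and suppose $Q>0$. Such a window $P$ must have received and declined an offer. Otherwise an audit would have played all of $P$, giving $G(P^-)=0$. It follows that $P^+$ also received an offer.

Suppose $P^+$ accepted. Its audit then finishes with regret at most $B_n$, by Lemma 4. Also $\mathrm{jump}(P)=0$, and $\mathrm{Reg}(P^-)>7B_n$ by (10). By (11), $P$ is counted in $E_n$.

Whether $P$ is regular, is heavy and declined its offer is determined before the offer to $P^+$. So (2) gives
$$p_{n/2}Q\le2E_n+4\ell .$$

Since $Q>0$, we have $\zeta\le\epsilon_n$. By Lemma 4(b) and (12), only windows containing a change can then be counted in $U_n$. Hence $U_n\le2p_n\min\{L,2T/n\}+\ell$.

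The second alarm has not been raised, and $B_n/p_{n/2}=\sqrt2\,\ell^5C_H/\eta$. Therefore
$$B_nQ=O\Big(B_n\min\{L,T/n\}+\ell^7(C_H/\eta+\eta T)\Big)=O(\ell^7R).$$

**The regret of thread $H$.** Summing over $n$, the total gap outside audits is $O(\ell^8R)$. Lemma 2 with $\epsilon=\sqrt{C_HL/T}$, together with (9), gives the same bound for the regret of those rounds. Adding (8) bounds the regret of the whole thread by $O(\ell^8R)$.

**The other threads.** In a group without a change, all slots have the same sum of $g_t$. In a group with a change, the difference between the sums of two threads is symmetric and at most $b$ in absolute value. These differences are independent across groups. By Hoeffding's inequality, at every group boundary and for any two threads $h,h'$,
$$\Big|\sum_{t\in\text{thread }h}g_t-\sum_{t\in\text{thread }h'}g_t\Big|\le b\sqrt{2L\ell}\le\sqrt{C_HLT}.\tag{14}$$

Consider the last group boundary before the epoch's final round. The third alarm was not raised there, so every thread has regret $O(\ell^8R)$ up to that boundary. There are at most $\ell$ threads and at most $\ell b$ further rounds. ∎

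## Appendix C. Bounding the Number of Restarts

We prove Lemma 6. Thus $\hat h=H$, $\zeta\le\eta$, $H/b\le\eta$ and $C_HL\le\eta^2T$.

**The first alarm.** By Lemma 4(b), every aborted call in thread $H$ plays across a change. There are fewer than $L\le\eta^2T/C_H$ such calls.

**The third alarm.** By (8), (9) and Lemma 3, every thread has regret $O(\ell^5\eta T)$ at all times. Lemma 2 with $\epsilon=\eta$ shows that its regret is at least $-O(\eta T)$, and that
$$\mathrm{Gap}(\text{thread})=O(\ell^5\eta T).\tag{15}$$
By (14), the rewards of two threads differ by $O(\ell^5\eta T)$, which is below the threshold.

**The second alarm.** Fix $h>H$ and a length $n$. By (10) and (11), a window $P$ counted in $E_n$ is of at least one of the following types:

1. It is irregular.
2. It is regular and $\mathrm{Reg}(P^-)>B_n$.
3. It is regular and $\mathrm{jump}(P)>4B_n$.

By (3), at most $2\eta^2T/C_h$ windows have type 1. A window of type 2 has $\mathrm{Gap}(P^-)>B_n/2$, so by (15) there are $O(\eta T/\beta_n)$ of them. Both types are determined before the offer to $P^+$. Since $p_n/\beta_n=\eta/C_h$, inequality (2) bounds their total contribution to $E_n$ by $O(\ell+\eta^2T/C_h)$.

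Let $Q$ be the number of type 3 windows that have received an offer. By (2), they contribute at most $2p_nQ+\ell$ to $E_n$.

If one of these windows accepts its own offer, the audit either aborts or finishes with rise above $2B_n$, by (12). It is then counted in $U_n$. At most one audit is in progress, so (2) gives
$$p_nQ\le2(U_n+1)+4\ell .$$

Altogether, $E_n\le4U_n+O(\ell+\eta^2T/C_h)$, which is below the threshold. ∎

## Appendix D. A Base Learner for MDPs

Assume $SA\le T$, and consider a segment with variation at most $\zeta_0=\zeta/40$. Take its first MDP as a reference. Let $g$ be the optimal gain of this MDP and $w$ its optimal bias function, shifted to take values in $[0,H]$.

By the Bellman optimality equation, every round of the segment satisfies
$$\bar r_t(s,a)+P_tw(s,a)-w(s)\le g+\zeta_0\quad\text{for all }s,a,$$
and the left side is at least $g-\zeta_0$ for the reference optimal action $a^*(s)$. The upper bound gives Assumption 1 with $g_t=g$ and $w_t=w(s_t)$. It also gives $g_t^*\le g+\zeta_0$.

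> **Base learner $\mathcal A_h(v,\alpha)$.** Set $\lambda=2^{-10}\alpha/h$ and $v'=v+\alpha$. Initialize $u(s)=h$ for every state.
>
> The score of a stored transition $(s,a,r,s')$ under $u$ is
> $$z(u)=r+d+2\lambda d^2,\qquad\text{where } d=u(s')-u(s).$$
> A pair $(s,a)$ is *admissible* if its stored transitions satisfy $\sum_i(z_i(u)-v')\ge-2\ell/\lambda$.
>
> Before each round, while some state $s$ has $u(s)>0$ and no admissible action, decrease $u(s)$ by $\lambda$. Then play an admissible action at the current state, or any action if there is none. Store the transition.

There are at most $Sh/\lambda$ decreases, so the running time is polynomial.

**Lemma 10.** *This learner satisfies Assumption 2 with $c_h=O(\ell^3h\Gamma)$, where $\Gamma=\min\{S^2A,\ SA+S\sqrt h\}$.*

*Proof.* Let $h=H$, $\alpha\ge\zeta$ and $v\le g-2\alpha$. Write $u_t$ for the function used in round $t$.

**Step 1: an admissible action always exists.** Let $\tilde w$ be $w$ rounded down to multiples of $\lambda$. For a transition from $(s,a^*(s))$, put $x=r+\tilde w(s')-\tilde w(s)$. Its conditional mean is at least $g'=g-\zeta_0-\lambda$.

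Since $e^{-y-y^2}\le1-y$ for $|y|\le1/2$, the process $\exp\big(-\lambda\sum_i(x_i+\lambda x_i^2-g')\big)$ is a supermartingale. Also $x+\lambda x^2\le z(\tilde w)+2\lambda$ and $v'\le g'-2\lambda$. By Ville's inequality, except with probability $Se^{-2\ell}$, every pair $(s,a^*(s))$ is admissible under $\tilde w$ at all times.

The score is increasing in $d\in[-h,h]$. So if $u\ge\tilde w$ and $u(s)=\tilde w(s)$, then $(s,a^*(s))$ is admissible under $u$, and $u(s)$ is not decreased. By induction, $u\ge\tilde w$ always holds, and every action played is admissible.

**Step 2: a uniform bound over monotone families.** For a pair $p=(s,a)$, let $\mu_p(u)$ be the mean of $r+d+24\lambda d^2$ under the reference MDP.

Consider families $(n_p,u_p)_p$ of the following kind. Each $n_p$ is an integer in $[0,T]$. Each $u_p$ takes values in $\lambda\mathbb Z\cap[0,h]$, and the functions $u_p$ are totally ordered pointwise. Let $M=\sum_pn_p$. We claim that for all such families, once each pair $p$ has been played $n_p$ times,
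$$\sum_p\sum_{i\le n_p}\big(z_{p,i}(u_p)-\mu_p(u_p)\big)\le(31\lambda h+2\zeta_0)M+O(\ell^2\Gamma/\lambda).\tag{16}$$

Let $\theta_0$ be the power of two in $(\sqrt h/2,\sqrt h]$. For each power of two $\theta\in[\lambda,\theta_0]$, let $u^\theta$ be $u$ rounded down to multiples of $\theta$. Let $d^\theta$ be the corresponding increment.

We count the rounded families $(n_p,u_p^\theta)_p$. Such a family is determined by three things:

- the counts $n_p$;
- the order of the functions;
- for each state and each of the $h/\theta$ thresholds, the position in that order where the threshold is crossed.

Alternatively, it is determined by the counts and a list of all $S^2A$ values. The logarithm of the number of rounded families is therefore at most
$$\ell\min\{S^2A,\ SA+Sh/\theta\}\le2\ell\Gamma\theta_0/\theta .$$

Since $|d-d^{\theta_0}|\le\sqrt h$, we have
$$z(u)\le\underbrace{r+d^{\theta_0}+4\lambda(d^{\theta_0})^2}_{X}+4\lambda h+\sum_{\lambda\le\theta<\theta_0}(d^\theta-d^{2\theta}).$$
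For a fixed rounded family, the first $n_p$ plays of each pair $p$ are selected before their outcomes are seen. We can therefore apply (7) to each term, with a union bound over the rounded families at its resolution.

For $X$, use the parameter $\lambda$. We have $X^2\le2+8(d^{\theta_0})^2$ and $(d^{\theta_0})^2\le2d^2+2h$, so
$$\sum X\le\sum\mathbb E_t[r+d^{\theta_0}+24\lambda d^2]+26\lambda hM+O(\ell\Gamma/\lambda).$$

The term $d^\theta-d^{2\theta}$ is at most $\theta$ in absolute value. With the parameter $\lambda\theta_0/\theta$, its sum exceeds the sum of its conditional means by at most $\lambda\theta_0\theta M+O(\ell\Gamma/\lambda)$.

Add these inequalities, using $\sum_{\theta<\theta_0}\theta_0\theta\le h$. Replacing each conditional mean by the reference mean costs at most $2\zeta_0$ per transition. This proves (16), with failure probability at most $\ell e^{-2\ell}$.

**Step 3: the total estimation error.** Suppose the learner has played $m$ rounds. Let $e_t=(v'-\mu_{(s_t,a_t)}(u_t))_+$. The first plays of the pairs contribute at most $SA(h+1)$ to $\sum_te_t$.

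Fix $j\ge0$. For each pair $p$, consider its plays whose number of earlier plays lies in $[2^j,2^{j+1})$. Choose the one with the largest $e_t$, and let $n_p$ and $u_p$ be the count and the function at that time. If there is no such play with $e_t>0$, set $n_p=0$ and $u_p\equiv h$.

There are at most $2^j$ of these plays. By admissibility, their total contribution is at most
$$n_p\big(v'-\mu_p(u_p)\big)\le\sum_{i\le n_p}\big(z_{p,i}(u_p)-\mu_p(u_p)\big)+2\ell/\lambda .$$
The functions $u_p$ are totally ordered because $u$ only decreases, so (16) applies. The values of $M$ for the different $j$ sum to at most $4m$. Hence
$$\sum_te_t\le(124\lambda h+8\zeta_0)m+O(\ell^3\Gamma/\lambda).\tag{17}$$

**Step 4: from scores to rewards.** Let $f(y)=y+56\lambda y^2$. On $[0,h]$ we have $1\le f'\le1+112\lambda h\le2$. Put $d_t=u_t(s_{t+1})-u_t(s_t)$ and
$$Y_t=r_t+f(u_t(s_{t+1}))-f(u_t(s_t))=r_t+f'(u_t(s_t))\,d_t+56\lambda d_t^2 .$$

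We know that $\mathbb E_t[r_t+d_t+24\lambda d_t^2]\ge v'-e_t-2\zeta_0$. Multiplying this by $f'(u_t(s_t))$ gives
$$\mathbb E_tY_t\ge v'-2e_t-4\zeta_0-112\lambda h+8\lambda\,\mathbb E_td_t^2 .$$

Also $Y_t^2\le2+8d_t^2$. Apply (7) to $-Y_t$ with $x=2\ell$, and then use (17):
$$\sum_tY_t\ge m(v'-362\lambda h-20\zeta_0)-O(\ell^3\Gamma/\lambda)\ge mv-O(\ell^3h\Gamma/\alpha).$$

Finally, the differences of $f$ telescope between pauses, except for the decreases of $u$. Since $0\le f\le2h$ and $u$ never increases,
$$\sum_t(Y_t-r_t)\le2h(k+1)+2Sh .$$
Thus $\sum_t(v-r_t)\le O(\ell^3h\Gamma/\alpha)+2hk$. The total failure probability is at most $(S+\ell+1)e^{-2\ell}\le e^{-\ell}$. ∎

Lemmas 3 and 10 also give a result for stationary MDPs with a known span bound. There Track$(H,\min\{1,\sqrt{C_H/T}\})$ has regret $\widetilde O\big(\sqrt{HS(A+\sqrt H)T}\big)$ for every $T$, with no lower-order term.

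## Appendix E. The Lower Bound

We prove Theorem 9 by hiding a change in a rarely explored interval, as Garivier and Moulines (2011) do for bandits.

The MDP $M_0$ has ordinary states $0,\dots,S-2$ and one more state $\star$. The learner starts at state $0$.

- At an ordinary state $s$, two actions give reward $1/2$ and move to $2s$ and $2s+1$ modulo $S-1$.
- The other $A-2$ actions, called *probes*, give reward $0$ and stay at $s$.
- At $\star$, every action gives reward $1/2$ and moves to state $0$.

This MDP is weakly communicating, with gain $1/2$ and span zero. An algorithm with expected regret at most $B$ on it makes at most $2B$ probes in expectation.

For a probe $(s,a)$, define $M_{s,a}$ by two modifications. The probe now moves to $\star$ with probability $8/H$. At $\star$, the reward is $1$, and the state returns to $s$ with probability $2/H$ and otherwise stays.

The optimal gain of $M_{s,a}$ is $4/5$. Its span is at most its diameter, which is at most $H/2+H/8+\lceil\log_2S\rceil\le H$.

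Let $n$ be the minimum in the statement of the theorem, and assume $n\ge1$. The horizon contains at least $T/(2n)$ disjoint intervals of length $n$. So for some such interval $I$ and some probe $(s,a)$, the expected number of plays of $(s,a)$ in $I$ under $M_0$ is at most
$$\frac{4Bn}{T(S-1)(A-2)}\le\frac H{16}.$$

Use $M_{s,a}$ during $I$ and $M_0$ in all other rounds. Couple this run with the run on $M_0$ until $\star$ is first reached. The probability of reaching $\star$ is at most $(8/H)(H/16)=1/2$.

The expected reward during $I$ is therefore at most $3n/4$, while the benchmark is $4n/5$. Regret outside $I$ is nonnegative. The total expected regret is at least $n/20$. ∎
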